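# One Covariate at a Time Testing without Weak Dependence: A Self-Normalised Inequality for Non-Gaussian, Non-Stationary Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting variables by multiple testing requires an exponential tail bound for the t-ratio of an irrelevant covariate. Existing theory obtains one by restricting serial dependence. We show that a sample covariance, divided by the root mean square of the covariances at successive leads of the target, has Gaussian-type tails whatever the moving average coefficients of the target. Long memory, unit roots and explosive roots are allowed, and the irrelevant covariate can be any independent sequence. The innovations must be conditionally sub-Gaussian martingale differences with conditional variance bounded below. The bound holds in finite samples, up to a multiple of the square root of the number of leads. Its exponent depends only on the sub-Gaussian constant and is asymptotically sharp. It yields a one covariate at a time procedure with finite-sample control of noise selection. The procedure recovers the true model under conditions on exogeneity, signal strength, moments and design, provided one filter from a given list removes the persistence of the relevant series. In a Gaussian one-signal benchmark it attains the optimal detection threshold, including the constant.

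## 1. Introduction

Choosing a few regressors from many time series combines two old hazards, data mining and nonsense correlation. Chudik, Kapetanios and Pesaran (2018), henceforth CKP, address the first with their one covariate at a time multiple testing (OCMT) procedure. Each of $n$ candidates is tested separately against a critical value of about $(2\delta\ln n)^{1/2}$. Their theory rests on a lemma which gives the t-ratio of a noise covariate a tail of order $\exp(-\varkappa z^2/2)$, for any $\varkappa<1$.

The second hazard limits that lemma. The signals omitted from a bivariate regression enter its error, and the baseline theory of CKP takes them to be martingale differences. For two independent AR(1) series with coefficient $\rho$, the usual t-ratio has asymptotic variance $(1+\rho^2)/(1-\rho^2)$. For two random walks it diverges. See Yule (1926), Bartlett (1935), Granger and Newbold (1974) and Phillips (1986).

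Existing remedies restrict the dependence. The extensions in CKP and the procedure of Kapetanios, Sarafidis and Ventouri (2026) assume exponential mixing. The marginal screening test of Hill (2026) and the self-normalised moderate deviations of Chen, Shao, Wu and Xu (2016) also need dependence to decay. Penalised regressions have been analysed for mixtures of stationary, unit root and cointegrated regressors (Mei and Shi, 2024; Chen, Liao, Mei and Shi, 2026). Conventional autocorrelation robust tests can have size one even with stationary Gaussian errors (Preinerstorfer and Pötscher, 2016). Pötscher and Preinerstorfer (2018) give conditions under which size-controlling critical values exist.

This paper shows that weak dependence, stationarity and Gaussianity can be dispensed with together. With a different denominator for the t-ratio, a bound of the CKP form holds for every linear process driven by non-degenerate, conditionally sub-Gaussian martingale differences (Theorem 1). No constant in the bound depends on the moving average coefficients or on the covariate being tested.

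There are three consequences for variable selection.

- The probability of selecting any noise covariate is bounded in finite samples. Noise covariates need only be independent of the relevant series, and the number of pseudo-signals is unrestricted (Theorem 2). For processes with a finite starting date, finite moments can replace sub-Gaussianity at the cost of a larger critical value (Corollary 1).
- If some filter in a given list makes the relevant series short-memory, sufficiently strong signals are all found, including hidden ones. With strictly exogenous covariates and not too many pseudo-signals, the true model is recovered (Theorem 3).
- In a Gaussian model with one signal, robustness has no first-order cost relative to an investigator who knows the serial dependence (Theorem 4).

The statistic has clear antecedents. Its denominator is a one-sided version of the unsmoothed variance estimator of Eicker (1967) and Robinson (1998). Comparing an association with its time shifts is the idea behind the rank tests of Harris (2020) and Yuan and Shou (2024); see also Liang, Dyson, Barber and Holz (2025). Those tests need no linearity, and can be applied to a maximum over covariates. They do need stationarity, and cannot give an individual p-value below $1/T$. The contribution here is the uniform exponential bound.

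Sections 2 and 3 describe the problem and the procedure. Section 4 gives the assumptions, Section 5 the results, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. $A\succeq B$ means that $A-B$ is positive semi-definite. $C$ is a generic constant that does not depend on $n$ or $T$.

## 2. The Variable Selection Problem

The target is generated by

$$y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

with $\beta_i\ne0$ for $i\le k$. Set $\beta_i=0$ for $i>k$. Following CKP, the $n$ candidates consist of $k$ **signals**, $k^*$ **pseudo-signals** that may depend on the signals, and **noise** covariates. Let $m=k+k^*$, and label the noise covariates $m+1,\dots,n$. The investigator does not know this labelling.

The **net effect** of covariate $i$ is $\theta_i=\sum_{j\le k}\sigma_{ij}\beta_j$, where $\sigma_{ij}$ is the time-averaged covariance of covariates $i$ and $j$. A signal with $\theta_i=0$ is **hidden**. A **pseudo-true model** contains every signal and no noise covariate.

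## 3. The Multiple Testing Approach

Fix $2\le N<T$ and let $T_0=T-N+1$. For a covariate $w$ and a target $v$, define

$$g_h(w,v)=\sum_{t=1}^{T_0}(w_t-\bar w)v_{t+h},\qquad h=0,\dots,N-1,$$

where $\bar w$ is the mean of $w_1,\dots,w_{T_0}$. Our t-ratio is

$$\tau(w,v)=\frac{g_0(w,v)}{\hat\sigma(w,v)},\qquad \hat\sigma^2(w,v)=\frac1N\sum_{h=0}^{N-1}g_h^2(w,v),\tag{2}$$

with $0/0=0$. Note that $\hat\sigma(w,\cdot)$ is a seminorm that vanishes on constants.

The investigator fixes critical values $1\le z\le z^*$ and a finite list $\mathcal P$ of lag polynomials, such as $\{1,\,1-L,\,(1-L)^2\}$. The presample observations that these filters require are assumed available. The filters serve only to give power.

**Stage 1.** Select covariate $i$ if $|\tau(\phi(L)x_i,\phi(L)y)|>z$ for some $\phi\in\mathcal P$.

**Stage $j>1$.** Use each covariate $l$ selected at stage $j-1$ as a target. Select a remaining covariate $i$ if $|\tau(\phi(L)x_i,\phi(L)x_l)|>z^*$ for some such $l$ and some $\phi\in\mathcal P$. Stop when a stage selects nothing, and denote the set of all selected covariates by $\hat{\mathcal S}$.

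OCMT uncovers hidden signals by conditioning on the selected covariates. We instead follow correlations among covariates, in the spirit of Jin, Zhang and Zhang (2014). This keeps estimated coefficients out of the targets.

**Final stage.** For each $\phi\in\mathcal P$, filter the data and regress $y$ on a constant and the covariates in $\hat{\mathcal S}$, using $t\le T_0$. Let $\hat\beta$ be the slopes, and put $\hat u_t=y_t-\sum_j\hat\beta_jx_{jt}$ for $t\le T$. With $i,j\in\hat{\mathcal S}$, define

$$H_{ij}=g_0(x_i,x_j),\quad R_{ij}=z\,|(H^{-1})_{ij}|,\quad S_{ij}=\hat\sigma(x_i,x_j),\quad r_i=\hat\sigma(x_i,\hat u),$$

$$\omega=(I-RS)^{-1}Rr.\tag{3}$$

Set every $\omega_i=\infty$ if $H$ is singular or $RS$ has spectral radius at least one. Retain covariate $i$ if the interval $\hat\beta_i\pm\omega_i$ excludes zero for some $\phi$. Denote the retained set by $\tilde{\mathcal S}$. Intervals built from self-normalised scores are used, for independent data, by Gautier and Tsybakov (2011).

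## 4. Assumptions

**Definition 1.** Let $K\ge1$. A scalar or vector process is *$K$-linear given a $\sigma$-field $\mathcal G$* if, at all observed dates,

$$v_t=\mu+\sum_{s=t_0}^t\Psi_{t-s}\varepsilon_s,\qquad -\infty\le t_0\le1,\tag{4}$$

with $\mu$ and the $\Psi_j$ non-random. The innovations $\varepsilon_s\in\mathbb R^d$ are adapted to a filtration $(\mathcal F_s)$, every member of which contains $\mathcal G$, and satisfy

$$E(\varepsilon_s\mid\mathcal F_{s-1})=0,\qquad E(\varepsilon_s\varepsilon_s'\mid\mathcal F_{s-1})\succeq I_d,\tag{5}$$

$$E\big(e^{\lambda'\varepsilon_s}\mid\mathcal F_{s-1}\big)\le e^{K^2\|\lambda\|^2/2}\quad\text{for all }\lambda\in\mathbb R^d.\tag{6}$$

If $t_0$ is finite, the $\Psi_j$ are unrestricted. If $t_0=-\infty$, they are square summable. All these quantities may depend on $n$ and $T$. The *Gaussian case* is that in which $\varepsilon_s$ is $N(0,I_d)$ given $\mathcal F_{s-1}$, so that $K=1$.

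**Assumption 1.** $(y_t,x_{1t},\dots,x_{mt})'$ is $K$-linear given the $\sigma$-field generated by the noise covariates.

**Assumption 2.** $u_t$ is $K$-linear given the $\sigma$-field generated by all the covariates.

The last assumption is used only for power. It will be imposed either on the signals or on all of the first $m$ covariates.

**Assumption 3.** $k$ is fixed and $\sum_i|\beta_i|\le C$. For some $\phi\in\mathcal P$, the filtered covariates concerned and the filtered error jointly have the form (4), and:

1. the innovations are martingale differences with non-random conditional covariances and $E(\lambda'\varepsilon_s)^4\le C\|\lambda\|^4$;
2. the coefficient rows $\psi_j'$ of each filtered series satisfy $\sum_j\|\psi_j\|\le C$;
3. the filtered error is contemporaneously uncorrelated with the filtered covariates;
4. the covariance matrix $\Sigma$ of the filtered covariates, averaged over $t\le T_0$, has smallest eigenvalue at least $\lambda_0$, a positive constant.

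### Discussion of the assumptions

Assumption 1 holds whenever the relevant series are $K$-linear and the noise covariates are independent of their innovations. The noise covariates may then have trends, breaks, infinite moments and any dependence among themselves. The relevant series may be fractionally or seasonally integrated, cointegrated, non-invertible or explosive. Their innovations may be discrete, skewed and conditionally heteroskedastic. Assumption 2 is a strict exogeneity condition that leaves the error's moving average coefficients free.

Either assumption may instead be imposed on first differences, with $\mu=0$. This covers the sum of a driftless integrated process and a stationary one.

Assumption 3 places no restriction on the noise covariates, and it tolerates over-differencing. For example, $(1-L)/(1-\rho L)$ has absolute coefficient sum at most 2 for all $\rho\in[0,1]$. Likewise $(1-L)^2$ gives summable coefficients for any order of integration up to two. The orders need not be known or equal across series.

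## 5. Theoretical Results

### 5.1 The tail of the t-ratio

**Theorem 1.** *Let the scalar process $v$ be $K$-linear given $\mathcal G$, and let $w$ be any $\mathcal G$-measurable sequence. For $0<\eta<1$ and $1\le z\le(\eta^3N/8K^2)^{1/2}$,*

$$\Pr\big(|\tau(w,v)|>z\mid\mathcal G\big)\le B(z):=z\exp\left\{-\frac{(1-\eta)^3(z^2-1)}{2K^2}\right\}.\tag{7}$$

*In the Gaussian case, (7) holds with $\eta=0$ and $K=1$ for every $z\ge1$.*

Since $|\tau|\le\sqrt N$, the range of $z$ has the largest possible order when $K$ and $\eta$ are fixed. Three other features of the theorem are also essential.

**Example.**

(i) *The exponent cannot be improved.* Let $w=(1,0,\dots,0)$. Let the $v_t$ be independent centred normal variables, with variance $K^2$ at $t=1$ and variance one afterwards. As $N,T_0\to\infty$, $\tau$ converges in distribution to $N(0,K^2)$.

(ii) *Stationarity cannot replace Definition 1.* Suppose a non-randomised test rejects at some data set $(w,v)$. Extend $v$ with period $T$ and give it a uniformly distributed phase. The resulting process is bounded and strictly stationary, and it reproduces $v$ with probability at least $1/T$. So the test has size at least $1/T$ over stationary targets.

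(iii) *Leads cannot be replaced by lags.* Let $v_t=\rho v_{t-1}+\varepsilon_t$ be Gaussian with $v_0=0$, and let $w_{T_0}\ne\bar w$. Then $|g_{N-1}|/\hat\sigma\to\sqrt N$ almost surely as $\rho\to\infty$.

### 5.2 Error control in finite samples

**Theorem 2.** *Let $z$ and $z^*$ lie in the range of Theorem 1.*

*(a) Under Assumption 1,*

$$\Pr(\hat{\mathcal S}\text{ contains a noise covariate})\le|\mathcal P|\,n\,[B(z)+mB(z^*)].\tag{8}$$

*(b) Under Assumption 2,*

$$\Pr(\hat{\mathcal S}\text{ contains all signals and some final-stage interval misses its }\beta_i)\le|\mathcal P|\,nB(z).\tag{9}$$

Suppose that $K$ and $|\mathcal P|$ are fixed and $\ln n=o(N)$. Take $z=K(2\delta\ln n)^{1/2}$ and $z^*=K(2\delta^*\ln n)^{1/2}$. For any $\varkappa<1$, the right side of (8) is then

$$O(n^{1-\varkappa\delta})+O(n^{2-\varkappa\delta^*}).$$

These are the leading rates in CKP, and they vanish under the same conditions, $\delta>1$ and $\delta^*>2$. Here they are uniform over all coefficients $\Psi_j$ and all noise covariates.

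If no upper bound on $K$ is known, it can be replaced by any $K_T\to\infty$ with $K_T^4\ln(nT)=o(N)$. With $z=z^*=K_T[6\ln(nT)]^{1/2}$, both bounds still tend to zero. A growing $K$ also accommodates heavier tails.

**Corollary 1.** *In Assumption 1 or 2, let $t_0$ be finite and replace (6) by $\sup_sE\|\varepsilon_s\|^p\le\mu_p$ for some $p>2$. Choose any $K\ge\sqrt2$ and $0<\eta<1$, with $z,z^*$ in the resulting range. Then the corresponding bound, (8) or (9), holds after adding*

$$3(T-t_0+1)\,\mu_p\,(K/\sqrt2)^{2-p}.$$

The added term is not multiplied by $n$. Suppose that $T-t_0=O(T)$, $N$ is proportional to $T$, $n$ is polynomial in $T$, and $\mu_p$ is bounded for some $p>6$. Then one may use $K_T=T^\xi$ with $1/(p-2)<\xi<1/4$. If $\|\varepsilon_s\|$ has exponential-type tails, as CKP assume for their variables, a power of $\ln T$ suffices.

### 5.3 Selecting the pseudo-true and true models

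Let $\beta_{\min}=\min_{i\le k}|\beta_i|$, and let $\mathcal A_0$ be the event that $\hat{\mathcal S}$ is a pseudo-true model.

**Theorem 3.** *Let $T\to\infty$, with $N/T$ converging to a limit in $(0,1)$.*

*(a) Suppose that Assumption 3 holds for the signals and $\beta_{\min}\sqrt T/z^*\to\infty$. Then, with probability tending to one, all signals are selected within the first $k$ stages. Hence $\Pr(\mathcal A_0)\to1$ whenever the probability in (8) tends to zero.*

*(b) Suppose in addition that Assumption 3 holds for the first $m$ covariates, that the probabilities in (8) and (9) tend to zero, and that*

$$m^3z^2=o(T),\qquad \beta_{\min}\sqrt{T/m}\,/z\to\infty.$$

*Then $\Pr(\tilde{\mathcal S}=\{1,\dots,k\})\to1$. For the filter in Assumption 3, $\max_i\omega_i=O_p(z\sqrt{m/T})$.*

For fixed $K$, part (a) needs only $\beta_{\min}\gg(\ln n/T)^{1/2}$. It allows $\ln n=o(T)$ and any number of pseudo-signals.

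### 5.4 The cost of robustness

Consider the following benchmark. The covariates are independent copies of a fixed stationary Gaussian moving average with zero mean, positive variance and absolutely summable coefficients. There is one signal, whose index $\iota$ is uniform on $\{1,\dots,n\}$. The error is an independent stationary Gaussian autoregression, $\phi(L)u_t=\sigma e_t$, where $\phi(0)=1$ and the innovations $e_t$ are standard normal. The polynomial $\phi$ belongs to the fixed list $\mathcal P$. Put

$$\mathcal I=\frac{\operatorname{Var}(\phi(L)x_{it})}{\sigma^2},\qquad \beta^2=\frac{2\varrho\ln n}{T\mathcal I}.$$

**Theorem 4.** *In the benchmark, let $n\to\infty$, $\ln n=o(N)$ and $N=o(T)$.*

*(a) If $\varrho>\delta>1$ and $z=z^*=(2\delta\ln n)^{1/2}$, then $\Pr(\hat{\mathcal S}=\{\iota\})\to1$.*

*(b) If $0<\varrho<1$, every procedure selects $\{\iota\}$ with probability tending to zero, even one that knows all parameters other than $\iota$.*

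### 5.5 Main intuition behind the results

In the Gaussian case, the expectation of $\exp(\lambda g_0-b\sum_hg_h^2/2)$ has two factors. One grows with the error of estimating $g_0$ from noisy observations of all the $g_h$. The other decays with a log-determinant. By the chain rule, the log-determinant exceeds a sum of filtering errors, as in the information identity of Duncan (1970). Time invariance of the coefficients makes each of these errors at least as large as the one for $g_0$. The second factor therefore always pays for the first. A related shift argument bounds leverage scores in Avron et al. (2019).

For martingale differences we integrate out one innovation at a time. The step is an infimum-convolution bound of the kind introduced by Maurey (1991). The difficulty is that a non-Gaussian innovation may have atoms, so it can pay only a bounded share of the log-determinant. Time invariance resolves this too. If one innovation has a large share in a slightly shorter window, then sliding that window produces $\eta N$ innovations with large shares. Otherwise all shares are small, and almost the whole log-determinant is collected. Mixing over $\lambda$, as in de la Peña, Klass and Lai (2004), completes the argument.

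## 6. Conclusion

For linear processes with well-behaved martingale difference innovations, protection against spurious selection does not require any knowledge of persistence. Standardising a covariance by its own leads gives the tail bound that multiple testing needs, in finite samples. Knowledge of persistence matters only for power, where a short list of filters covers the usual cases.

Some limitations remain. The critical value involves $K$, and the numerical constant in the non-Gaussian range of Theorem 1 is conservative. The final stage needs strict exogeneity, and power is proved only under Assumption 3 and in the benchmark. Small-sample performance has not been studied here.

## Appendix: Proofs

### A.1 Lemmas for Theorem 1

Condition on $\mathcal G$ throughout, and take $t_0$ finite for now. Write $\psi_j'$ for the coefficient rows of $v$, with $\psi_j=0$ for $j<0$. Put $\gamma_j=\sum_{t=1}^{T_0}(w_t-\bar w)\psi_{t+j}$. Then

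$$g_h=\sum_{s\ge t_0}\gamma_{h-s}'\varepsilon_s,\qquad h=0,\dots,N-1,\tag{A.1}$$

and the terms with $s>T$ vanish. Only this representation is used. It also follows, by summation by parts, when (4) holds for $\Delta v_t$ with $\mu=0$.

Stack (A.1) as $g=A\varepsilon$. Let $A_M$ consist of the first $M$ rows of $A$, and let $f'$ be its first row. For $b>0$, define

$$\nu_M=f'(I+bA_M'A_M)^{-1}f,\qquad L_M=\ln\det(I+bA_M'A_M).$$

Clearly $\nu_M$ is non-increasing in $M$.

**Lemma A.1.** *$L_M\ge Mb\nu_N$ for $1\le M\le N$.*

*Proof.* Let $\Gamma_M=A_MA_M'$, so that $L_M=\ln\det(I+b\Gamma_M)$. The identity

$$(I+b\Gamma_M)^{-1}=I-bA_M(I+bA_M'A_M)^{-1}A_M'$$

shows that the top left entry of $(I+b\Gamma_M)^{-1}$ is $1-b\nu_M$.

Let $\Gamma^{[h]}$ be the principal submatrix of $\Gamma_M$ with indices $h,\dots,M-1$. Counting from zero, its $(i,j)$ entry is $\sum_{s\ge t_0-h}\gamma_{i-s}'\gamma_{j-s}$. It therefore equals $\Gamma_{M-h}$ plus a Gram matrix, and $\Gamma^{[h]}\succeq\Gamma_{M-h}$. By Cramer's rule,

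$$\frac{\det(I+b\Gamma^{[h+1]})}{\det(I+b\Gamma^{[h]})}=\big[(I+b\Gamma^{[h]})^{-1}\big]_{00}\le1-b\nu_{M-h}\le e^{-b\nu_N},$$

where an empty determinant equals one. Multiply over $h=0,\dots,M-1$. ∎

For $s\ge t_0$, define the positive semi-definite $d\times d$ matrix $Q_s^{(M)}$ by

$$e'Q_s^{(M)}e=\min_{(e_l)_{l>s}}\left\{b\sum_{h=0}^{M-1}\Big(\gamma_{h-s}'e+\sum_{l>s}\gamma_{h-l}'e_l\Big)^2+\sum_{l>s}\|e_l\|^2\right\}.\tag{A.2}$$

It vanishes for $s>T$. The matrices $I+Q_s^{(M)}$ are the pivots in block Gaussian elimination of $I+bA_M'A_M$, starting from the last date. Hence

$$L_M=\sum_s\ln\det(I+Q_s^{(M)})\le\sum_s\operatorname{tr}Q_s^{(M)}.\tag{A.3}$$

**Lemma A.2.** *For $q>0$ and $1\le M\le N$,*

$$\sum_s\min\{\operatorname{tr}Q_s^{(N)},q\}\ge\min\{(N-M+1)q,\ Mb\nu_N\}.$$

*Proof.* Let $0\le i\le N-M$. In the definition of $Q_{s+i}^{(N)}$, retain only the terms $h=i,\dots,i+M-1$, and reduce the indices $h$ and $l$ by $i$. This gives the definition of $Q_s^{(M)}$. Thus $Q_{s+i}^{(N)}\succeq Q_s^{(M)}$.

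If $\operatorname{tr}Q_s^{(M)}>q$ for some $s$, at least $N-M+1$ terms of the sum equal $q$. Otherwise, taking $i=0$, the sum is at least $\sum_s\operatorname{tr}Q_s^{(M)}$. Now apply (A.3) and Lemma A.1. ∎

Put $\kappa=K^2/(1-\eta)$ and $q_*=\eta^2/(8K^2)$.

**Lemma A.3.** *Let $\varepsilon$ satisfy the unconditional versions of (5) and (6). For every $Q\succeq0$ and $\ell\in\mathbb R^d$,*

$$E\exp\Big(\ell'\varepsilon-\frac{\varepsilon'Q\varepsilon}{2\kappa}\Big)\le\exp\Big(\frac\kappa2\ell'(I+Q)^{-1}\ell-\frac{1-\eta}{2\kappa}\min\{\operatorname{tr}Q,q_*\}\Big).$$

*Proof.* Let $x=\kappa(I+Q)^{-1}\ell$ and $q=\min\{\operatorname{tr}Q,q_*\}$. Let $D$ be the multiple of $Q$ with trace $q$, so that $0\preceq D\preceq Q$. Then

$$\begin{aligned}\ell'\varepsilon-\frac{\varepsilon'Q\varepsilon}{2\kappa}&=\frac{x'Qx}{2\kappa}+\frac{x'\varepsilon}\kappa-\frac{(\varepsilon-x)'Q(\varepsilon-x)}{2\kappa}\\&\le\frac{x'Qx-x'Dx}{2\kappa}+\frac{x'\varepsilon}\kappa+\frac{x'D\varepsilon}\kappa-\frac{\varepsilon'D\varepsilon}{2\kappa}.\end{aligned}$$

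Apply Hölder's inequality to the exponentials of the three random terms, with exponents $1/(1-\eta)$, $2/\eta$ and $2/\eta$.

By (6), the first factor is at most $\exp(\|x\|^2/2\kappa)$.

The second is at most $\exp\{K^2\|Dx\|^2/(\eta\kappa^2)\}$. Since $\|Dx\|^2\le q\,x'Dx$ and $q\le\eta/2$, this is at most $\exp(x'Dx/2\kappa)$.

For the third, put $Y=\varepsilon'D\varepsilon$. By (5), $EY\ge q$. Integrating the tail bound implied by (6) gives $E(\lambda'\varepsilon)^4\le16K^4$ for unit vectors $\lambda$. Diagonalising $D$ and using Minkowski's inequality, we get $EY^2\le16K^4q^2$. As $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$Ee^{-Y/(\eta\kappa)}\le1-\frac q{\eta\kappa}\Big(1-\frac{8K^4q}{\eta\kappa}\Big)\le\exp\Big(-\frac{(1-\eta)q}{\eta\kappa}\Big).$$

So the third factor is at most $\exp\{-(1-\eta)q/2\kappa\}$.

Multiply the bounds and use $x'(I+Q)x/\kappa=\kappa\,\ell'(I+Q)^{-1}\ell$. ∎

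### A.2 Proof of Theorem 1

*Step 1: integrating out the innovations.* For real $\lambda$ and $e=(e_{t_0},\dots,e_T)$, define quadratic functions by

$$G_T(e)=\lambda f'e-\frac b{2\kappa}\|Ae\|^2,\qquad G_{s-1}=\max_{e_s}\Big\{G_s-\frac{\|e_s\|^2}{2\kappa}\Big\}.$$

The function $G_s$ depends only on $e_{t_0},\dots,e_s$. By (A.2),

$$G_s=\alpha_s+\ell_s'e_s-e_s'Q_s^{(N)}e_s/(2\kappa),$$

where $\alpha_s$ and $\ell_s$ depend only on earlier arguments. Consequently $G_{s-1}=\alpha_s+\frac\kappa2\ell_s'(I+Q_s^{(N)})^{-1}\ell_s$. Maximising over all arguments gives $G_{t_0-1}=\kappa\lambda^2\nu_N/2$.

Evaluate these functions at $\varepsilon$, and apply Lemma A.3 conditionally on $\mathcal F_{s-1}$ for $s=T,T-1,\dots,t_0$. This gives

$$E\exp\Big(\lambda g_0-\frac{bN\hat\sigma^2}{2\kappa}\Big)\le\exp\Big(\frac{\kappa\lambda^2\nu_N}2-\Lambda\Big),\qquad\Lambda=\frac{1-\eta}{2\kappa}\sum_s\min\{\operatorname{tr}Q_s^{(N)},q_*\}.\tag{A.4}$$

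*Step 2: choosing $b$.* The case $z=1$ is trivial, so let $z>1$. The function

$$\chi(b)=Nb\nu_N=\max_{e\ne0}\frac{(f'e)^2}{N^{-1}\|Ae\|^2+(Nb)^{-1}\|e\|^2}$$

is continuous and tends to zero as $b\to0$. If no $e$ satisfies $(f'e)^2>z^2\|Ae\|^2/N$, the event $|\tau|>z$ is empty. Otherwise $\chi(b)>z^2$ for large $b$, and we can choose $b$ with $\chi(b)=z^2-1$.

*Step 3: mixing over $\lambda$.* Integrate (A.4) against the normal distribution with mean zero and variance $bN/(\kappa z^2)$. By Markov's inequality,

$$\Pr(|\tau|>z)\le E\exp\Big\{\frac{bN}{2\kappa}\Big(\frac{g_0^2}{z^2}-\hat\sigma^2\Big)\Big\}\le\Big(1-\frac{\chi(b)}{z^2}\Big)^{-1/2}e^{-\Lambda}=ze^{-\Lambda}.$$

Take $M=\lceil(1-\eta)N\rceil$ in Lemma A.2. Then

$$(N-M+1)q_*\ge\frac{\eta^3N}{8K^2}\ge z^2,\qquad Mb\nu_N\ge(1-\eta)(z^2-1).$$

Hence $\Lambda\ge(1-\eta)^2(z^2-1)/(2\kappa)$, which proves (7).

*Remaining cases.* In the Gaussian case, (A.4) holds with equality for $\kappa=1$ and $\Lambda=L_N/2$. Lemma A.1 then gives $\Lambda\ge(z^2-1)/2$ with no restriction on $z$.

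If $t_0=-\infty$, truncate the past at a finite date. The truncated vectors $g$ converge in mean square as this date recedes. The set $\{g:g_0^2>z^2\hat\sigma^2\}$ is open, so the bound passes to the limit. ∎

### A.3 Proof of Theorem 2

(a) Consider the first stage at which a noise covariate is selected. Its target is $y$ or one of $x_1,\dots,x_m$. Every filtered version of these targets is $K$-linear given the noise covariates. Apply Theorem 1, and sum over noise covariates, filters and targets.

(b) By Theorem 1, outside an event of probability at most $|\mathcal P|nB(z)$, we have $|g_0(x_i,u)|\le z\hat\sigma(x_i,u)$ for all $i\le n$ and all filters. This event does not involve $\hat{\mathcal S}$.

Suppose that $\hat{\mathcal S}$ contains the signals and that $\omega$ is finite. Then $H(\hat\beta-\beta)=(g_0(x_i,u))_{i\in\hat{\mathcal S}}$. Also $u=\hat u+\sum_j(\hat\beta_j-\beta_j)x_j$, up to a constant. Let $\Delta$ have entries $|\hat\beta_j-\beta_j|$. The triangle inequality for $\hat\sigma(x_i,\cdot)$ gives, entry by entry,

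$$\Delta\le Rr+RS\Delta.$$

The matrix $RS$ has non-negative entries and spectral radius below one. Iterating the inequality gives $\Delta\le\omega$. ∎

### A.4 Proof of Corollary 1

Let $\alpha=K/\sqrt2\ge1$ and $V_s=E(\|\varepsilon_s\|^p\mid\mathcal F_{s-1})$. Enlarge the filtration by independent randomisation, and define $\varepsilon_s^\circ$ as follows.

If $V_s>\alpha^{p-2}/2$, let $\varepsilon_s^\circ$ be an independent $N(0,I/2)$ vector.

Otherwise put $\pi_s=V_s/\alpha^p\le1/2$. By Markov's inequality, we can choose an event $\mathcal E_s\supseteq\{\|\varepsilon_s\|>\alpha\}$ with conditional probability exactly $\pi_s$. Let $\varepsilon_s^\circ=\varepsilon_s$ off $\mathcal E_s$, and $\varepsilon_s^\circ=E(\varepsilon_s1_{\mathcal E_s}\mid\mathcal F_{s-1})/\pi_s$ on $\mathcal E_s$. This vector has conditional mean zero. Hölder's inequality gives $\|\varepsilon_s^\circ\|\le\alpha$ and

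$$E(\|\varepsilon_s\|^21_{\mathcal E_s}\mid\mathcal F_{s-1})\le V_s^{2/p}\pi_s^{1-2/p}=V_s\alpha^{2-p}\le1/2.$$

Its conditional covariance is therefore at least $I/2$.

By Hoeffding's lemma, $\sqrt2\,\varepsilon_s^\circ$ satisfies (5) and (6). So the process driven by $\varepsilon_s^\circ$ is $K$-linear, with coefficients $\Psi_j/\sqrt2$. Moreover,

$$\Pr(\varepsilon_s^\circ\ne\varepsilon_s)\le2\mu_p\alpha^{2-p}+\mu_p\alpha^{-p}\le3\mu_p\alpha^{2-p}.$$

Apply the union bounds of Section A.3 to the modified process, and add the probability that the two processes differ. ∎

### A.5 Proof of Theorem 3

All series are filtered by the polynomial in Assumption 3.

**Lemma A.4.** *Let $w$ and $v$ satisfy parts 1 and 2 of Assumption 3, and put $\bar g_h=\sum_{t\le T_0}\operatorname{Cov}(w_t,v_{t+h})$. Then*

$$E(g_h-\bar g_h)^2\le CT,\qquad E\hat\sigma^2(w,v)\le C(T+T^2/N).$$

*Proof.* We may take both means to be zero. Let the coefficients be $\psi_j$ and $\tilde\psi_l$. For fixed $j,l,h$, the centred products $(\psi_j'\varepsilon_{t-j})(\tilde\psi_l'\varepsilon_{t+h-l})$ are martingale differences in $t$. Their sum has $L^2$ norm at most $C\sqrt T\|\psi_j\|\|\tilde\psi_l\|$, and these bounds are summable over $j$ and $l$.

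The demeaning term is $T_0^{-1}(\sum_tw_t)(\sum_tv_{t+h})$. By Burkholder's inequality each sum has $L^4$ norm $O(\sqrt T)$, so this term has $L^2$ norm $O(1)$. This proves the first bound. The second follows because $\sum_h|\bar g_h|\le CT\sum_{j,l}\|\psi_j\|\|\tilde\psi_l\|\le CT$. ∎

*Part (a).* Let $\zeta=\lambda_0\beta_{\min}/[2(1+\sum_i|\beta_i|)]$. Say that signal $i$ is *linked* to $y$ if $|\theta_i|\ge\zeta$, and to another signal $l$ if $|\sigma_{il}|\ge\zeta$. By Lemma A.4, a linked pair has $|g_0|\ge T_0\zeta-O_p(\sqrt T)$ and $\hat\sigma=O_p(\sqrt T)$. There are at most $k^2$ such ordered pairs. With probability tending to one, they all have $|\tau|>z^*$. We work on this event.

Let $U$ be a non-empty set of signals and $U^c$ the other signals. Then

$$\Sigma_{UU}\beta_U=\theta_U-\Sigma_{UU^c}\beta_{U^c}.$$

The left side has norm at least $\lambda_0\beta_{\min}|U|^{1/2}$. If no member of $U$ were linked to $y$ or to $U^c$, the right side would have at most half this norm. So such a link exists.

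Taking $U$ to be all the signals shows that stage 1 selects one. Next let $U$ be the signals still unselected after stage $j$, if any. A member linked to $y$, or to a signal selected before stage $j$, would already have been selected. So some member is linked to a signal selected at stage $j$, and it is selected at stage $j+1$. All signals are thus found within $k$ stages.

*Part (b).* On $\mathcal A_0$, the matrices $H$ and $S$ are submatrices of their counterparts for $\{1,\dots,m\}$. By Lemma A.4, the full matrix $H/T_0$ differs from $\Sigma$ by $O_p(m/\sqrt T)=o_p(1)$ in Frobenius norm. With probability tending to one, therefore, $\|H^{-1}\|\le C/T$, and each row of $R$ has norm at most $Cz/T$. Lemma A.4 also gives

$$\|S\|_F=O_p(m\sqrt T),\qquad\|\hat\beta-\beta\|=O_p(\sqrt{m/T}),$$

$$\|r\|\le\Big(\sum_{i\le m}\hat\sigma^2(x_i,u)\Big)^{1/2}+\|S\|_F\|\hat\beta-\beta\|=O_p(\sqrt{mT}).$$

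Thus $\|R\|_F\|S\|_F=O_p(zm^{3/2}/\sqrt T)=o_p(1)$. It follows that $\omega$ is finite with probability tending to one, and that $\|S\omega\|=o_p(1)\|r\|$. From $\omega=R(r+S\omega)$ we obtain $\max_i\omega_i=O_p(z\sqrt{m/T})$.

By the condition on $\beta_{\min}$, every signal is retained with probability tending to one. Since the probability in (9) tends to zero, no other covariate is retained. ∎

### A.6 Proof of Theorem 4

(a) The Gaussian case of Theorem 2(a), with $m=1$, excludes the noise covariates with probability tending to one. Let $w=\phi(L)x_\iota$ and $v=\phi(L)y$, so that $v=\beta w+\sigma e$ up to a constant. By Lemma A.4,

$$|\beta|\hat\sigma(w,w)=O_p\big(\sqrt{T\ln n/N}\big)=o_p(\sqrt T).$$

Given $w$, the sequence $g_h(w,e)$ is stationary Gaussian, with autocovariances

$$c_l=\sum_{t\le T_0-|l|}(w_t-\bar w)(w_{t+|l|}-\bar w).$$

So $\hat\sigma^2(w,e)$ has conditional mean $c_0$ and conditional variance at most $2N^{-1}\sum_{|l|<N}c_l^2$. The calculation in Lemma A.4 shows that $c_0=T\operatorname{Var}(w_t)(1+o_p(1))$ and that this variance is $O_p(T+T^2/N)=o_p(T^2)$. Hence

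$$\hat\sigma^2(w,v)=T\sigma^2\operatorname{Var}(w_t)(1+o_p(1)).$$

Also $g_0(w,v)=\beta c_0+O_p(\sqrt T)$. Therefore $\tau^2=2\varrho\ln n\,(1+o_p(1))$, and the signal is selected with probability tending to one.

(b) We use the standard change of measure behind strong converses. Let $P_i$ be the law of the data when $\iota=i$, and $P_0$ the law when $\beta=0$. Let $\Omega$ be the covariance matrix of the errors. Under $P_i$, given the covariates, $\ln(dP_i/dP_0)$ is $N(W/2,W)$, where

$$W=\beta^2x_i'\Omega^{-1}x_i=\beta^2\Big\{\sigma^{-2}\sum_t(\phi(L)x_{it})^2+O_p(1)\Big\}=2\varrho\ln n\,(1+o_p(1)).$$

Fix $\varrho<\varrho'<1$. Then $P_i(dP_i/dP_0>n^{\varrho'})\to0$, and this probability does not depend on $i$. Let $\mathcal D_i$ be the event that a given procedure selects $\{i\}$. These events are disjoint, so

$$\frac1n\sum_iP_i(\mathcal D_i)\le o(1)+n^{\varrho'-1}\sum_iP_0(\mathcal D_i)\to0.\qquad∎$$
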